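# TIGHT GENERALIZATION BOUNDS FOR LEARNING WITH SMOOTH OBJECTIVE FUNCTIONS BEYOND GRADIENT DOMINANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lei & Ying (2021) showed that every approximate empirical risk minimizer generalizes if the losses are smooth and the empirical risk satisfies the Polyak-Łojasiewicz (PL) condition. We extend their theorem to arbitrary landscapes. Let $\epsilon$ be the optimization error, $\hat F$ the expected minimal training error and $n$ the sample size. We bound the excess risk of any algorithm by the width of the empirical risk at a single level $t\approx\epsilon+\hat F/n$, provided this width is below a constant multiple of $nt$. The width measures the squared distance needed to halve an optimization error of size $t$. The proof resamples a block of examples whose size depends on the unknown generalization error. For every concave growth modulus, we derive a dimension-free bound and a lower bound that match up to a universal rescaling of the modulus. Under the PL condition itself, we obtain the exact sample size threshold and constants that cannot be lowered.

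## 1 INTRODUCTION

A learning algorithm minimizes a training error, but its output is judged on new data. For non-convex models it is valuable to have a result that converts optimization guarantees into generalization guarantees without examining the algorithm. Lei & Ying (2021) proved such a result for nonnegative $L$-smooth losses. If the empirical risk satisfies the PL condition with parameter $\beta$ and $L\le n\beta/4$, then every algorithm has expected excess risk

$$O\Big(\frac{L}{\beta}\Big(\frac{\hat F}{n}+\epsilon\Big)\Big).\tag{1.1}$$

This bound leaves three questions. First, the PL condition constrains the objective at all scales. One degenerate minimizer or one shallow spurious minimum destroys it, and it is unclear which scales matter for generalization. Second, the proof handles weaker conditions poorly. For example, an additive error in the PL inequality is multiplied by $n$. Third, the bound comes without a lower bound, so the necessity of its terms and of the condition on $n$ is left undecided.

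We answer these questions as follows.

1. We replace the PL condition by a condition at one level $t\approx\epsilon+\hat F/n$, expressed by a width that is defined for every learning problem (Theorem 1). This contains (1.1). It also shows that an additive error in the PL inequality is multiplied only by $L/\beta$, which is optimal (Corollary 2).

2. We determine the worst-case excess risk for every concave growth modulus, sample size, noise level and optimization accuracy (Theorems 3 and 4). For example, if the empirical risk grows like the $p$-th power of the distance to its minimizers, with $p>2$, the tight rate is $(\epsilon+\hat F/n)^{2/p}+n^{-2/(p-2)}$.

3. Under the exact PL condition, we prove (1.1) with sharp constants whenever $L<n\beta$, and show that no such bound exists at $L=n\beta$ (Theorem 5).

## 2 RELATED WORK

**Algorithmic stability.** The classical stability notions measure the effect of changing one example (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Charles & Papailiopoulos (2018) used them to treat arbitrary algorithms for Lipschitz losses under the PL and quadratic growth conditions. The work closest to ours is Lei & Ying (2021). We take from it the idea of evaluating a model on a neighboring dataset that has the same expected minimal risk, and of controlling gradients by the self-bounding property (Srebro et al., 2010). Later results under the empirical PL condition concern full-batch gradient descent (Nikolakakis et al., 2023) and preconditioned SGD (Vary et al., 2026).

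High-probability fast rates are known for stable algorithms under a Bernstein condition (Klochkov & Zhivotovskiy, 2021) or a population PL condition (Zhu et al., 2025; Nguyen-Cung & Nguyen, 2026). Our bounds hold in expectation, and they assume neither quadratic growth nor stability of the algorithm.

**Generalization under weaker growth.** For a population error bound with exponent $\theta\le1$, Liu et al. (2018) obtained the rate $\tilde O((d/n)^{1/(2-\theta)})$ for empirical risk minimization (ERM) in dimension $d$. Foster et al. (2018) combined gradient domination of the population risk with uniform convergence of gradients for structured models. Liu et al. (2022) used a Łojasiewicz inequality to control the length of a gradient flow. Concentration of minimizers under growth conditions is studied by Escande (2023) and Zekhnini et al. (2026). We are not aware of an earlier tight, dimension-free bound for arbitrary algorithms and general growth.

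Comparing two objectives through their difference is standard in perturbation analysis (Bonnans & Shapiro, 2000; Raginsky & Recht, 2026). Our convex lower bounds adapt the unseen-coordinate constructions of Shalev-Shwartz et al. (2010) and Feldman (2016).

## 3 MAIN RESULTS

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\rho$ on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a measurable loss. The empirical and population risks are $F_S(w)=\frac1n\sum_i f(w;z_i)$ and $F(w)=\mathbb E_z[f(w;z)]$, and we assume $F$ is finite. Norms are Euclidean. We write

$$\hat F_S=\inf_wF_S(w),\qquad \Delta_S=F_S-\hat F_S,\qquad \hat F=\mathbb E[\hat F_S],\qquad F^*=\inf_wF(w).$$

For the output $w_S=A(S)$ of a possibly randomized algorithm, set

$$\epsilon=\mathbb E[\Delta_S(w_S)],\qquad D=\mathbb E[F(w_S)-\hat F_S].$$

We call $\epsilon$ the *optimization error*. The quantity $D$ is the one bounded by Lei & Ying (2021). Since $\hat F\le F^*$, it dominates both the *excess risk* $\mathbb E[F(w_S)]-F^*$ and the gap $\mathbb E[F(w_S)-F_S(w_S)]$.

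**Assumption 1** (Smoothness). For every $z$, the function $f(\cdot;z)$ has an $L$-Lipschitz gradient.

**Definition 1** (Width). The width of the empirical risk at level $t>0$ is

$$\Omega(t)=\sup_{u:\ \mathbb E[\Delta_S(u)]\le t}\ \ \inf_{v:\ \mathbb E[\Delta_S(v)]\le t/2}\ \frac L2\,\mathbb E\|u-v\|^2\ \in[0,\infty].$$

Here $u$ ranges over random vectors jointly distributed with $S$, and $v$ over possibly randomized functions of $(S,u)$.

The ratio $\Omega(t)/t$ is a condition number at level $t$. The PL condition bounds it by $L/\beta$ at all levels. Our main result, proved in Appendix B, needs only one level and does not require minimizers to exist.

**Theorem 1** (Main Theorem). *Let Assumption 1 hold and let $A$ be any algorithm. If $t>8(\epsilon+\hat F/n)$ and $\Omega(t)<nt/180$, then*

$$\mathbb E[F(w_S)-\hat F_S]\le\max\{t,\ 180\,\Omega(t)\}.\tag{3.1}$$

Thus sampling acts like an additional optimization error of size $\hat F/n$.

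**Remark 1** (Idea of the proof). Resample a fraction $\lambda$ of the data. The expected optimization error of $w_S$ on the new dataset is exactly $(1-\lambda)\epsilon+\lambda D$. We choose $\lambda\approx t/D$, which puts this error at level $t$. By Definition 1, a short move then removes half of it. Since $w_S$ is nearly optimal for $S$, most of this gain must come from the resampled block. Smoothness limits the possible gain, which forces $\lambda$ to be large and hence $D$ to be small.

Our first consequence allows an error in the PL inequality.

**Assumption 2** (Approximate PL Condition). There are $\beta\in(0,L]$ and $\gamma_S\ge0$, with mean $\gamma$, such that almost surely

$$\Delta_S(w)\le\frac1{2\beta}\|\nabla F_S(w)\|^2+\gamma_S\qquad\text{for all }w.$$

The case $\gamma=0$ is the PL condition. Lei & Ying (2021) state it in expectation and apply it at data-dependent points. Requiring it at all such points is the same as requiring it almost surely.

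**Corollary 2.** *Let Assumptions 1 and 2 hold with $L<n\beta/180$. Then every algorithm satisfies*

$$D\le\frac{1440L}{\beta}\Big(\frac{\hat F}n+\epsilon+\gamma\Big).$$

**Remark 2.** Inserting the error $\gamma$ into Eq. (B.6) of Lei & Ying (2021) produces the term $n\gamma$. Corollary 2 reduces it to order $L\gamma/\beta$. This order is attained by an exact ERM for convex losses (Appendix C.2).

We next turn to general growth. A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(t)\ge t$.

**Definition 2** (Growth Condition). The problem has *$\omega$-growth* if, almost surely, the set $M_S$ of minimizers of $F_S$ is nonempty and

$$\tfrac L2\operatorname{dist}(w,M_S)^2\le\omega(\Delta_S(w))\qquad\text{for all }w.$$

For $\epsilon,\sigma\ge0$, define the rate

$$R_n(\omega;\epsilon,\sigma)=\max\Big\{\omega\Big(\epsilon+\frac\sigma n\Big),\ n\,t_n(\omega)\Big\},\qquad t_n(\omega)=\sup\{t\ge0:\omega(t)\ge nt\}.$$

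**Theorem 3** (Upper Bound). *Under Assumption 1 and $\omega$-growth, every algorithm satisfies $D\le R_n(720\omega;\epsilon,\hat F)$.*

**Theorem 4** (Lower Bound). *There is a universal constant $C$ with the following property. Let $\omega$ be any modulus, let $n\ge1$, $L>0$ and $\epsilon,\sigma\ge0$, and let $\xi$ be a finite number with $0<\xi\le R_n(\omega;\epsilon,\sigma)$. Then there are a problem and an algorithm such that:*

*(a) Assumption 1 holds, $F^*\le\sigma$, and $C\omega$-growth holds for every dataset of size $n$;*

*(b) for every dataset, $\Delta_S(w_S)\le\epsilon$ and $F(w_S)-F^*\ge\xi$.*

*If $\epsilon\ge\sigma/n$, the losses can be taken convex.*

Both theorems are proved in Appendix C. Together they show that $R_n$ is the worst-case excess risk, up to a universal factor in front of $\omega$.

**Remark 3** (Power growth). For $\omega(t)=\kappa t$, the rate is $\kappa(\epsilon+\sigma/n)$ if $\kappa<n$, and is infinite otherwise. Now let $\omega(t)=at^\theta+bt$ with fixed $a>0$, $b\ge1$ and $\theta\in(0,1)$. This is growth of order $p=2/\theta$. For large $n$ and $\epsilon+\sigma/n\le1$,

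$$R_n(\omega;\epsilon,\sigma)\asymp\Big(\epsilon+\frac\sigma n\Big)^\theta+n^{-\theta/(1-\theta)}.\tag{3.2}$$

Hence the worst ERM has rate $n^{-\theta}$ with noise and $n^{-\theta/(1-\theta)}$ under interpolation. The choice of block size matters here. With one resampled example, our argument gives only $D^2=O(\omega(D/n))$ for an ERM of bounded risk, that is, the rate $n^{-\theta/(2-\theta)}$. For quartic growth this is $n^{-1/3}$, while the tight rate is $n^{-1/2}$.

The following examples need not satisfy the PL condition. In them $\beta\le L$. Details are in Appendix E.

**Example 1** (Gradient domination of degree $\alpha$). Let $\alpha\in(1,2)$, and suppose that almost surely

$$\Delta_S(w)\le\tau\|\nabla F_S(w)\|^\alpha+\tfrac1{2\beta}\|\nabla F_S(w)\|^2\qquad\text{for all }w.\tag{3.3}$$

Then $D$ is at most of the order (3.2), with $\theta=2-2/\alpha$ and $\sigma=\hat F$. When $\epsilon\ge\sigma/n$, this order is attained within the class (3.3).

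**Example 2** (Shallow spurious minima). Suppose $\sup_w|F_S(w)-G_S(w)|\le\gamma_S$, where $\gamma_S$ has mean $\gamma$ and $G_S$ is continuous with $G_S(w)-\min G_S\ge\frac\beta2\operatorname{dist}(w,\arg\min G_S)^2$. If $L<n\beta/270$, then $D=O\big(\frac L\beta(\hat F/n+\epsilon+\gamma)\big)$.

**Example 3** (Fast training). Let $t>8(\epsilon+\hat F/n)$ and $1\le N<n/180$. Suppose that $N$ steps of gradient descent with step size $1/L$ reach optimization error at most $t/2$ from every random start with error at most $t$. Then $D\le180Nt$. The algorithm $A$ need not be related to gradient descent.

Finally, the same resampling lemma gives sharp constants under the exact PL condition. The proof is in Appendix C.3.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\gamma=0$. If $L<n\beta$, then every algorithm satisfies*

$$\sqrt D\le\sqrt{\frac{2L\hat F}{n\beta-L}}+\sqrt{\frac{L\epsilon}\beta}.\tag{3.4}$$

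*The statement becomes false if either term is multiplied by a constant smaller than one. If $L=n\beta$, then $D$ can be arbitrarily large while $\hat F=\epsilon=0$.*

**Remark 4.** For $L\le n\beta/4$, (3.4) gives $D\le\frac{16L\hat F}{3n\beta}+\frac{2L\epsilon}\beta$. Lei & Ying (2021) state $D\le\frac{16L\hat F}{n\beta}+\frac{L\epsilon}{2\beta}$, and their argument reaches $L<n\beta/2$. Their last coefficient should read $2L/\beta$, because the PL condition gives quadratic growth with constant $\beta/2$ rather than $2\beta$. Indeed, $f(w;z)=\frac L2\|w\|^2$ has $\beta=L$ and $D=\epsilon$.

## 4 APPLICATIONS

We now combine Corollary 2 with convergence estimates for two algorithms. Throughout this section, Assumptions 1 and 2 hold with $\kappa:=L/\beta<n/180$, the initial point $w_1$ is deterministic, and $w_S=w_{T+1}$. Table 1 lists the resulting iteration counts. The proofs are in Appendix D.

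| Condition | Excess risk | SGD iterations | RCD iterations |
|---|---|---|---|
| Assumption 2 | $\kappa(\gamma+1/n)$ | $n\kappa^2\log n$ | $d\kappa\log n$ |
| Eq. (3.3), $n$ large | $n^{-(2-2/\alpha)}$ | $n^{4/\alpha-1}\log n$ | $dn^{2/\alpha-1}\log n$ |

Table 1: Sufficient iteration counts, up to constants. We treat $F(w_1)$ as fixed, and in the second row also $L,\beta,\tau,\alpha$.

### 4.1 STOCHASTIC GRADIENT DESCENT

SGD uses the update $w_{j+1}=w_j-\eta\nabla f(w_j;z_{i_j})$, with independent uniform indices $i_j\in\{1,\dots,n\}$.

**Theorem 6.** *For $r\in(0,1]$ and $\eta=r\beta/L^2$, SGD satisfies*

$$D\le1440\kappa\Big(3\gamma+\Big(r+\frac1n\Big)\hat F+e^{-rT/\kappa^2}F(w_1)\Big).$$

### 4.2 RANDOMIZED COORDINATE DESCENT

RCD uses the update $w_{j+1}=w_j-\frac1L\partial_{i_j}F_S(w_j)e_{i_j}$, with independent uniform coordinates $i_j\in\{1,\dots,d\}$. Here $e_i$ is a standard basis vector.

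**Theorem 7.** *RCD satisfies $D\le1440\kappa\big(2\gamma+\hat F/n+e^{-T/(\kappa d)}F(w_1)\big)$.*

## 5 CONCLUSIONS

For smooth nonnegative losses, the geometry of the empirical risk at one level controls the generalization of every algorithm. The resulting bounds are tight for all growth moduli. Our upper bounds hold in expectation. Our lower bounds use high dimension and an unfavorable choice among near-minimizers, so particular algorithms may do better. For the narrower class (3.3) with $\epsilon\ll\hat F/n$, we do not know whether (3.2) can be improved.

## A BLOCK RESAMPLING AND GENERALIZATION

A nonnegative $L$-smooth function $g$ on $\mathbb R^d$ satisfies

$$\|\nabla g(w)\|^2\le2Lg(w),\qquad \sqrt{g(v)}\le\sqrt{g(w)}+\sqrt{L/2}\,\|v-w\|.\tag{A.1}$$

The first inequality follows by minimizing the quadratic upper bound on $g$ around $w$. Substituting it into that upper bound gives the second. We apply (A.1) to $f(\cdot;z)$, to $\Delta_S$ and to $F-\hat F$. Nearest points in random closed sublevel sets are always chosen measurably (Rockafellar & Wets, 1998, Chapter 14).

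Fix $\lambda\in(0,1]$ and put $\mu=\lambda+1/n$. Let $I\subseteq\{1,\dots,n\}$ have random size in $\{\lfloor\lambda n\rfloor,\lceil\lambda n\rceil\}$ with mean $\lambda n$, and be uniform given its size. Draw $\tilde z_1,\dots,\tilde z_n$ from $\rho$. These variables are independent of each other and of $(S,w_S)$. Form $S'$ by replacing $z_i$ with $\tilde z_i$ for all $i\in I$. Then $S'$ has the law of $S$. Write

$$H=F_{S'}-F_S=\frac1n\sum_{i\in I}\big(f(\cdot;\tilde z_i)-f(\cdot;z_i)\big).$$

**Lemma A.1.** *Let Assumption 1 hold, write $w=w_S$, and suppose $\epsilon$ and $D$ are finite.*

*(a) $\mathbb E[\Delta_{S'}(w)]=(1-\lambda)\epsilon+\lambda D$.*

*(b) $\mathbb E\|\nabla H(w)\|^2\le4L\lambda\big(\mu(D+\epsilon)+2\hat F/n\big)$. If $\epsilon=0$, the factor $4$ can be replaced by $2$.*

*(c) For every $v$, we have $\Delta_{S'}(w)-\Delta_{S'}(v)\le\Delta_S(w)+\|\nabla H(w)\|\,\|w-v\|+L\mu\|w-v\|^2$.*

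*Proof.* (a) Each index lies in $I$ with probability $\lambda$. Hence $\mathbb E[F_{S'}(w)]=(1-\lambda)\mathbb E[F_S(w)]+\lambda\mathbb E[F(w)]$. Subtract $\mathbb E[\hat F_{S'}]=\hat F$.

(b) For $i\ne j$, the probability $q=\Pr(i,j\in I)$ equals $\mathbb E[|I|(|I|-1)]/(n(n-1))$. By convexity, among integer-valued variables $K$ with mean $\lambda n$, the one supported on the two nearest integers minimizes $\mathbb E[K(K-1)]$. Comparison with a binomial variable gives $q\le\lambda^2$. For $n=1$, set $q=0$.

Let $a_i=\nabla f(w;\tilde z_i)-\nabla f(w;z_i)$. Given $(S,w)$, these vectors are independent with means $b_i=\nabla F(w)-\nabla f(w;z_i)$. Since $\sum_{i\ne j}\langle b_i,b_j\rangle\le\|\sum_ib_i\|^2$,

$$
\begin{aligned}
\mathbb E\|\nabla H(w)\|^2&=\frac\lambda{n^2}\sum_i\mathbb E\|a_i\|^2+\frac q{n^2}\sum_{i\ne j}\mathbb E\langle b_i,b_j\rangle\\
&\le\frac\lambda{n^2}\sum_i\mathbb E\|a_i\|^2+\lambda^2\,\mathbb E\|\nabla F(w)-\nabla F_S(w)\|^2.
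\end{aligned}
$$

By (A.1) and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$,

$$\frac1n\sum_i\mathbb E\|a_i\|^2\le4L(D+\epsilon+2\hat F),\qquad \mathbb E\|\nabla F(w)-\nabla F_S(w)\|^2\le4L(D+\epsilon).$$

This proves the first claim. On expanding either left side, the cross term is $-2\mathbb E\langle\nabla F(w),\nabla F_S(w)\rangle$. If $\epsilon=0$, then $\nabla F_S(w)=0$ almost surely. The cross terms then vanish, which saves the factor two.

(c) The left side equals $F_S(w)-F_S(v)+H(w)-H(v)$, and $F_S(w)-F_S(v)\le\Delta_S(w)$. The gradient of $H$ is Lipschitz with constant $2L|I|/n\le2L\mu$. Expanding $H$ around $w$ gives the claim. $\square$

## B PROOF OF THEOREM 1 AND COROLLARY 2

*Proof of Theorem 1.* Suppose first that $D$ is finite. We may assume $D>t$. Choose

$$\lambda=\frac{t-\epsilon}{D-\epsilon}\in(0,1).$$

Then $\lambda\le t/D$ and $\lambda(D+\epsilon)\le t+\epsilon$. Lemma A.1(a) gives $\mathbb E[\Delta_{S'}(w_S)]=t$. Since $\lambda\le\mu$ and $\epsilon+2\hat F/n\le t/4$, Lemma A.1(b) gives

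$$\mathbb E\|\nabla H(w_S)\|^2\le4L\mu\big(t+\epsilon+2\hat F/n\big)\le5L\mu t.$$

Fix $a>\Omega(t)$. Since $S'$ has the law of $S$, Definition 1 applies to the pair $(S',w_S)$. It provides $v$ with

$$\mathbb E[\Delta_{S'}(v)]\le t/2,\qquad \mathbb E\|w_S-v\|^2\le2a/L.$$

Take expectations in Lemma A.1(c) and use the Cauchy-Schwarz inequality:

$$\frac t2\le\epsilon+\sqrt{10\mu ta}+2\mu a.$$

Put $X=\mu a/t$. Since $\epsilon\le t/8$, we get $3/8\le\sqrt{10X}+2X$. At $X=1/90$ the right side equals $16/45<3/8$, so $X>1/90$. Letting $a\downarrow\Omega(t)$ yields

$$\frac1{90}\le\frac{\mu\,\Omega(t)}t\le\frac{\Omega(t)}D+\frac{\Omega(t)}{nt}<\frac{\Omega(t)}D+\frac1{180}.$$

Thus $D\le180\,\Omega(t)$.

For a general algorithm, consider the truncated output $w_S\mathbf 1\{\|w_S\|\le M\}$. It has finite risk. Its optimization error is at most $\epsilon+\mathbb E[F_S(0)\mathbf 1\{\|w_S\|>M\}]$, which tends to $\epsilon$ as $M\to\infty$. It therefore satisfies (3.1) for all large $M$, and Fatou's lemma gives (3.1) for $w_S$. $\square$

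The passage from a gradient inequality to a distance bound is classical (Karimi et al., 2016; Bolte et al., 2017). We include the usual argument based on Ekeland's variational principle.

**Lemma B.1.** *Let $g:\mathbb R^d\to\mathbb R$ be continuously differentiable. Let $\psi:\mathbb R_+\to\mathbb R_+$ be continuous, and differentiable on $(0,\infty)$, with $\psi(0)=0$. Suppose $\psi'(g(v))\|\nabla g(v)\|\ge1$ whenever $g(v)>0$. Then $\{g\le0\}$ is nonempty, and $\operatorname{dist}(w,\{g\le0\})\le\psi(g(w)_+)$ for all $w$.*

*Proof.* For $c\in(0,1)$, the continuous coercive function $v\mapsto\psi(g(v)_+)+c\|v-w\|$ has a minimizer $v$. If $g(v)>0$, optimality gives $\psi'(g(v))\|\nabla g(v)\|\le c$, a contradiction. Hence $g(v)\le0$. Comparison with the value at $w$ gives $c\|v-w\|\le\psi(g(w)_+)$. Let $c\uparrow1$. $\square$

*Proof of Corollary 2.* Lemma B.1 with $g=\Delta_S-\gamma_S$ and $\psi(x)=\sqrt{2x/\beta}$ gives

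$$\tfrac L2\operatorname{dist}\big(w,\{\Delta_S\le\gamma_S\}\big)^2\le\tfrac L\beta\Delta_S(w).\tag{B.1}$$

In Definition 1, let $v$ be a nearest point to $u$ in this set. This shows $\Omega(t)\le Lt/\beta$ for all positive $t\ge2\gamma$. Apply Theorem 1 and let $t\downarrow8(\hat F/n+\epsilon+\gamma)$. $\square$

## C PROOF OF THEOREMS 3, 4 AND 5

We repeatedly use that $\omega(t)/t$ is nonincreasing for a modulus $\omega$.

### C.1 PROOF OF THEOREM 3

Let $\mathbb E[\Delta_S(u)]\le t$. According to an independent fair coin, let $v$ be either $u$ or a nearest point to $u$ in $M_S$. Then $\mathbb E[\Delta_S(v)]\le t/2$, and Jensen's inequality gives $\frac L2\mathbb E\|u-v\|^2\le\omega(t)/2$. Hence $\Omega(t)\le\omega(t)/2$.

Put $t_1=8(\epsilon+\hat F/n)$ and $t_2=t_n(90\omega)\le t_n(720\omega)$. We may assume both are finite. By continuity, $90\omega(t_2)=nt_2$. For $t>\max\{t_1,t_2\}$ we have $\Omega(t)<nt/180$, so Theorem 1 gives $D\le90\omega(t)$. Letting $t$ decrease to $\max\{t_1,t_2\}$, we obtain

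$$D\le\max\{720\,\omega(\epsilon+\hat F/n),\ nt_2\}\le R_n(720\omega;\epsilon,\hat F).\qquad\square$$

### C.2 PROOF OF THEOREM 4

Let $t_0=\max\{\epsilon,\sigma/n,\xi/n\}>0$. The hypothesis on $\xi$ gives either $\xi\le\omega(\epsilon+\sigma/n)$ or $\xi\le\omega(\xi/n)$. In both cases $\xi\le2\omega(t_0)$. Concavity and monotonicity then give $\xi\min\{1,t/t_0\}\le2\omega(t)$ for all $t\ge0$. For the growth condition, it therefore suffices to prove

$$\tfrac L2\operatorname{dist}(w,M_S)^2\le C'\big(\Delta_S(w)+\xi\min\{1,\Delta_S(w)/t_0\}\big)\tag{C.1}$$

with a universal $C'$. In both constructions below, $\rho$ is uniform on $\mathcal Z=\{1,\dots,2n\}$.

**Case 1: $t_0=\epsilon$ or $t_0=\xi/n$.** This case always applies if $\epsilon\ge\sigma/n$. Index the coordinates of $w$ by the $n$-element subsets $B\subset\mathcal Z$, and let $s=\sqrt{8\xi/L}$. Set $\eta=\min\{1,\epsilon/(2\xi)\}$ if $t_0=\epsilon$, and $\eta=0$ otherwise. Define

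$$f(w;z)=\frac L4\Big(\sum_{B\not\ni z}w_B^2+(1-\eta)(\|w\|-s)_+^2+\eta\|w\|^2\Big).$$

These losses are convex and $L$-smooth. They vanish at $0$, so $F^*=\hat F_S=0$. The algorithm returns $se_B$ for a set $B$ containing all sample points. Then

$$\Delta_S(w_S)=2\eta\xi\le\epsilon,\qquad F(w_S)\ge Ls^2/8=\xi.$$

We have $0\in M_S$ and $\Delta_S(w)\ge\frac L4(\|w\|-s)_+^2$. Hence the left side of (C.1) is at most $\frac L2\|w\|^2\le8\xi+4\Delta_S(w)$. This proves (C.1) when $\Delta_S(w)\ge t_0$. For smaller values there are two possibilities.

- If $t_0=\epsilon$, then $\frac L2\|w\|^2\le2\Delta_S(w)/\eta\le2\Delta_S(w)+4\xi\Delta_S(w)/t_0$.
- Otherwise $t_0=\xi/n$ and $\eta=0$. Let $w''$ be the part of $w$ on the sets $B$ that miss some sample point. Removing $w''$ and projecting onto the ball of radius $s$ gives a minimizer. Hence
$$\tfrac L2\operatorname{dist}(w,M_S)^2\le\tfrac L2\big(\|w''\|^2+(\|w\|-s)_+^2\big)\le2n\Delta_S(w)=2\xi\Delta_S(w)/t_0.$$

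**Case 2: $t_0=\sigma/n$.** Here $s:=\sqrt{\xi/\sigma}\le1$. We start from a convex loss whose ERM overfits. We then insert many quadratic wells that have exactly the same minimal value for every dataset. These wells improve the growth of the empirical risk and preserve the bad minimizer. We rescale at the end.

*Step 1: the base loss and the wells.* Let $\mathcal P$ be the probability simplex in $\mathbb R^{2n}$. Let $\mathcal K=[-s^2,0]^{2n}$, and let $\mathcal C\subset\mathcal K$ be a finite $s$-net of $\mathcal K$. Write $w=(x,y)\in\mathbb R^{2n}\times\mathbb R^{\mathcal C}$, and put $y_c=3se_c\in\mathbb R^{\mathcal C}$ for $c\in\mathcal C$. Let $\pi=\pi(x)$ be the projection of $x$ onto $\mathcal K$. Define

$$f^{\rm b}(w;z)=\tfrac12-x_z+\tfrac12\|x-\pi\|^2+\tfrac12\|y\|^2,\qquad f^c(w;z)=\tfrac12\|x-c-e_z\|^2+\tfrac12\|y-y_c\|^2.$$

For $Q\in\mathcal P$, let $m(Q)=(1-\|Q\|^2)/2$. Expanding the squares gives

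$$\Delta_Q^{\rm b}(w):=\sum_zQ_zf^{\rm b}(w;z)-m(Q)=\tfrac12\|x-\pi-Q\|^2+\sum_zQ_z|\pi_z|+\tfrac12\|y\|^2,\tag{C.2}$$

$$\Delta_Q^c(w):=\sum_zQ_zf^c(w;z)-m(Q)=\tfrac12\|x-c-Q\|^2+\tfrac12\|y-y_c\|^2.\tag{C.3}$$

Taking $Q=e_z$ shows that all these losses are nonnegative.

*Step 2: gluing.* Let $V_c=(c+\mathcal P)\times\{y_c\}$, and let $U_c$ be its closed $2s$-neighborhood. The convex sets $U_c$ are pairwise disjoint because $3\sqrt2>4$. They do not meet $\{y=0\}$. Put

$$\chi_c(w)=\Big(1-\frac{\operatorname{dist}(w,V_c)^2}{4s^2}\Big)_+^3,\qquad f=f^{\rm b}+\sum_{c\in\mathcal C}\chi_c\,(f^c-f^{\rm b}).$$

At each point, $f$ is a convex combination of $f^{\rm b}$ and one $f^c$, with weights independent of $z$. In particular, $f\ge0$.

We claim that $f$ is $\Lambda$-smooth for a universal $\Lambda$. Fix $c$ and $z$, and let $g=f^c(\cdot;z)-f^{\rm b}(\cdot;z)$. Then

$$g(w)=c_z+\tfrac12\|x-c\|^2-\tfrac12\|x-\pi\|^2+\tfrac12\|y_c\|^2-\langle y,y_c\rangle,\qquad\nabla g(w)=(\pi-c,\,-y_c).$$

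So $\nabla g$ is $1$-Lipschitz. At a point $(c+P,y_c)$ of $V_c$, we have

$$(\pi-c)_i=\min\{P_i,|c_i|\},\qquad (x-\pi)_i=(P_i+c_i)_+,\qquad 0\le P_i^2-(P_i+c_i)_+^2\le2s^2P_i.$$

Since $\sum_iP_i=1$, this gives $\|\pi-c\|^2\le s^2$. Therefore $\|\nabla g\|\le\sqrt{10}\,s$ and $|g|\le6s^2$ on $V_c$. It follows that $\|\nabla g\|\le6s$ and $|g|\le18s^2$ on $U_c$.

The squared distance to $V_c$ has a $2$-Lipschitz gradient, of norm at most $4s$ on $U_c$. Hence, on $U_c$, the gradient $\nabla\chi_c$ has norm $O(1/s)$ and Lipschitz constant $O(1/s^2)$. By the product rule, $\nabla(\chi_cg)$ is $O(1)$-Lipschitz on $U_c$. It is continuous and vanishes outside the interior of $U_c$. Any segment splits into finitely many pieces, each inside one $U_c$ or outside all of them. Since $f^{\rm b}$ is $1$-smooth, the claim follows.

*Step 3: minimizers.* By (C.2) and (C.3), $\sum_zQ_zf(w;z)\ge m(Q)$ everywhere. Equality holds at the following points:

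- $(c+Q,y_c)$ for each $c\in\mathcal C$, since $\chi_c=1$ there;
- $(k+Q,0)$ for each $k\in\mathcal K$ that vanishes on the support of $Q$, since $f=f^{\rm b}$ and $\pi=k$ there.

*Step 4: growth.* Let $Q$ be the empirical distribution of $S$, so that $Q_z\ge1/n$ on its support. Write $\delta=\operatorname{dist}(w,M_S)$. Let $k$ be $\pi$ with the coordinates in the support of $Q$ set to zero. Comparing $w$ with $(k+Q,0)$ and using $|\pi_z|\le s^2$ gives

$$\delta^2\le2\|x-\pi-Q\|^2+2\sum_{z:Q_z>0}\pi_z^2+\|y\|^2\le(4+2ns^2)\Delta_Q^{\rm b}(w).$$

Next choose $c\in\mathcal C$ with $\|c-\pi\|\le s$. Comparing $w$ with $(c+Q,y_c)$ gives

$$\delta^2\le2\|x-\pi-Q\|^2+2s^2+2\|y\|^2+18s^2\le4\Delta_Q^{\rm b}(w)+20s^2.$$

Thus $\delta^2\le h(\Delta_Q^{\rm b}(w))$ for the increasing function $h(t)=4t+20s^2\min\{1,nt\}$. By (C.3), we also have $\delta^2\le2\Delta_Q^c(w)\le h(\Delta_Q^c(w))$ for every $c$. The value $\Delta_S(w)$ is a convex combination of $\Delta_Q^{\rm b}(w)$ and one $\Delta_Q^c(w)$, so it is at least the smaller of the two. Hence

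$$\operatorname{dist}(w,M_S)^2\le4\Delta_S(w)+20s^2\min\{1,n\Delta_S(w)\}.\tag{C.4}$$

*Step 5: a bad ERM.* Return $w_S=(k+Q,0)$, where $k_z=0$ if $z$ occurs in $S$ and $k_z=-s^2$ otherwise. By Step 3 this is an exact minimizer. Step 3 applied to the uniform vector $\rho$ also gives $F^*=m(\rho)\le1/2$. At least half of $\mathcal Z$ is unseen, so (C.2) gives

$$F(w_S)-F^*\ge\frac1{2n}\sum_z|k_z|\ge\frac{s^2}2.$$

Finally, replace $f(w;z)$ by $2\sigma f(w/b;z)$, where $b^2=2\sigma\Lambda/L$. The new loss is $L$-smooth and has $F^*\le\sigma$. The rescaled ERM has excess risk at least $\sigma s^2=\xi$. Inequality (C.4) implies (C.1) for the new loss, with $C'=20\Lambda$. $\square$

**The claim in Remark 2.** Take the loss of Case 1 with $\eta=0$, and write $G=\|\nabla F_S(w)\|$ and $\Delta=\Delta_S(w)$. Convexity gives $\Delta\le G\|w\|\le G(s+2\sqrt{\Delta/L})$. For $\beta\le L/16$, Young's inequality yields

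$$\Delta\le2sG+\frac{4G^2}L\le\frac{G^2}{2\beta}+4\beta s^2.$$

So Assumption 2 holds with $\gamma=4\beta s^2$, while the ERM $se_B$ has excess risk $Ls^2/8=L\gamma/(32\beta)$.

### C.3 PROOF OF THEOREM 5

First consider an exact ERM $\bar w$ for which $\bar D=\mathbb E[F(\bar w)]-\hat F$ is finite. Since $\nabla F_S(\bar w)=0$, we have $\nabla F_{S'}(\bar w)=\nabla H(\bar w)$. The PL condition for $S'$ and Lemma A.1 give

$$\lambda\bar D\le\frac1{2\beta}\mathbb E\|\nabla H(\bar w)\|^2\le\frac{L\lambda}\beta\Big(\Big(\lambda+\frac1n\Big)\bar D+\frac{2\hat F}n\Big).$$

Divide by $\lambda$, let $\lambda\downarrow0$ and rearrange. This gives $\bar D\le2L\hat F/(n\beta-L)$.

For an arbitrary ERM, replace $\bar w$ on the event $\{\|\bar w\|>M\}$ by a minimizer of least norm. By (B.1), that minimizer has squared norm at most $2F_S(0)/\beta$. The modified ERM therefore has finite risk by (A.1). Letting $M\to\infty$, Fatou's lemma extends the bound to $\bar w$.

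Now let $\bar w$ be a nearest point to $w_S$ in $M_S$. Apply (A.1) to $F-\hat F$, then Minkowski's inequality and (B.1):

$$\sqrt D\le\sqrt{\bar D}+\sqrt{\tfrac L2\mathbb E\|w_S-\bar w\|^2}\le\sqrt{\bar D}+\sqrt{L\epsilon/\beta}.$$

This proves (3.4). Three examples establish sharpness.

- Let $f(w;z)=\frac L2(w-z)^2$, where $z$ has variance one and $n\ge2$. Then $\beta=L$ and $\hat F=L(n-1)/(2n)$. The sample mean has $\epsilon=0$ and $D=L/n$, so (3.4) is an equality.
- Let $f(w;z)=zw^2/2$, where $z=\beta$ with probability $r$ and $z=L>\beta$ otherwise. Return $1$ if all $z_i=\beta$, and $0$ otherwise. Then $\hat F=0$ and $D/\epsilon=r+(1-r)L/\beta$, which tends to $L/\beta$ as $r\downarrow0$.
- Let $f(w;z)=\frac L2w_z^2$ on $\mathbb R^{2n}$, with $z$ uniform on $\{1,\dots,2n\}$. Every $F_S$ satisfies the PL condition with $\beta=L/n$. An ERM may put an arbitrarily large value on an unseen coordinate. $\square$

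## D PROOFS ON APPLICATIONS

We follow the recursions of Karimi et al. (2016) and Lei & Ying (2021), keeping the error $\gamma$. Let $\delta_j=\mathbb E[\Delta_S(w_j)]$. Then $\delta_1\le F(w_1)$, and Assumption 2 gives $\mathbb E\|\nabla F_S(w_j)\|^2\ge2\beta(\delta_j-\gamma)$.

*Proof of Theorem 6.* Smoothness, (A.1) and $L^2\eta=r\beta$ give

$$\delta_{j+1}\le\delta_j-2\eta\beta(\delta_j-\gamma)+L^2\eta^2(\delta_j+\hat F)\le(1-\eta\beta)\delta_j+\eta\beta(2\gamma+r\hat F).$$

Since $\eta\beta=r/\kappa^2\le1$, we get $\epsilon\le e^{-rT/\kappa^2}F(w_1)+2\gamma+r\hat F$. Apply Corollary 2. $\square$

*Proof of Theorem 7.* Smoothness gives

$$\delta_{j+1}\le\delta_j-\frac{\mathbb E\|\nabla F_S(w_j)\|^2}{2Ld}\le\delta_j-\frac{\delta_j-\gamma}{\kappa d}.$$

Hence $\epsilon\le\gamma+e^{-T/(\kappa d)}F(w_1)$. Apply Corollary 2. $\square$

The first row of Table 1 follows by taking $r=1/n$. For the second row, the inequality $x\le1+x^{2/\alpha}$ gives

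$$\tau G^\alpha\le\gamma+\tau^{2/\alpha}\gamma^{1-2/\alpha}G^2\qquad\text{for }G\ge0,\ \gamma>0.$$

So (3.3) implies Assumption 2 with $\gamma=1/n$ and condition number $O(n^{2/\alpha-1})=o(n)$.

## E DISCUSSIONS OF EXAMPLES

**Example 1.** Let $p=\alpha/(\alpha-1)$, so that $\theta=2/p$. By (3.3),

$$\|\nabla F_S\|\ge\min\big\{(\Delta_S/(2\tau))^{1/\alpha},\ \sqrt{\beta\Delta_S}\big\}.$$

Lemma B.1 therefore applies to $g=\Delta_S$ with $\psi(x)=p(2\tau)^{1/\alpha}x^{1/p}+2\sqrt{x/\beta}$. It gives $\omega$-growth with

$$\omega(t)=Lp^2(2\tau)^{2/\alpha}t^\theta+4Lt/\beta,$$

and Theorem 3 gives the upper bound.

For the lower bound, take the convex instances of Theorem 4 with $\omega(t)=t^\theta+t$. Convexity gives

$$\Delta_S^2\le\|\nabla F_S\|^2\operatorname{dist}(\cdot,M_S)^2\le\frac{2C}L\|\nabla F_S\|^2\big(\Delta_S^\theta+\Delta_S\big).$$

Since $2-\theta=2/\alpha$, these instances satisfy (3.3) with $\tau=(4C/L)^{\alpha/2}$ and $\beta=L/(8C)$.

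**Example 2.** Given $u$, let $v$ be a nearest minimizer of $G_S$. Then $\Delta_S(v)\le2\gamma_S$ and $\frac\beta2\|u-v\|^2\le\Delta_S(u)+2\gamma_S$. Hence $\Omega(t)\le3Lt/(2\beta)$ for all positive $t\ge4\gamma$. Apply Theorem 1 and let $t\downarrow8(\hat F/n+\epsilon+\gamma)$.

**Example 3.** Let $u=u_0,u_1,\dots,u_N=v$ be the gradient descent iterates. Step $j$ lowers $F_S$ by at least $\frac L2\|u_j-u_{j-1}\|^2$. By the Cauchy-Schwarz inequality, $\frac L2\|u-v\|^2\le N\Delta_S(u)$. Thus $\Omega(t)\le Nt$, and Theorem 1 gives $D\le180Nt$.
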